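# Fokker–Planck Dynamics on Star Graphs over Long Horizons: Optimal Traps, a Universal Bound, and Periodic Pumping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density that diffuses on a star graph with absorbing ends loses its mass, and a drift can slow the loss. We ask whether it pays, in the long run, to let the drift depend on time. We minimize the decay rate of the mass plus the mean quadratic control cost, with diffusivity $D_i$ and control weight $\alpha_i$ on edge $i$. Drifts are bounded, but no bound is prescribed. If the products $\alpha_iD_i$ agree on all edges, then a steady drift, given by a sinh-Gordon ground state, is optimal among all time-dependent ones. This hypothesis cannot be omitted. For each $N\ge2$ we construct a family of stars with $N$ edges on which periodic pumping through the junction achieves at most $\frac{N+2}{N+3}+o(1)$ times the best steady value. On every star, however, time dependence gains at most a factor $4$. For quadratic tracking of a fixed target with reflecting ends, the same hypothesis makes the steady and time-dependent long-run values equal, and without it their ratio can be arbitrarily large.

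**Keywords.** Fokker–Planck equation, metric graphs, bilinear control, principal eigenvalue, turnpike, periodic control.

## 1. Introduction

The Fokker–Planck equation on a metric graph describes particles that diffuse along a network under an applied drift. When the ends of the network absorb the particles, keeping them inside requires a permanent control effort. The simplest policy is a fixed potential well. One could instead let particles leak into a neighbouring edge and bring them back at regular intervals. Since the control is bilinear, the problem is not convex, and time averaging does not decide between these policies. We show that the comparison depends on how the diffusivities and the control weights match at the junction.

### 1.1. Literature review

Optimal drift control of Fokker–Planck equations in Euclidean domains is studied in [3, 4, 8]. Kumari, Kenne, Djomegne and Mehra [14] treat a star graph with absorbing ends and edge-dependent $D_i$ and $\alpha_i$. On a fixed horizon they obtain well-posedness, existence of optimal controls and first-order conditions. They record the boundary term in the mass balance and the lack of convexity [14, Remarks 3.4 and 4.2], but do not consider long horizons.

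For a steady drift the decay rate is a principal eigenvalue. Its minimization under a pointwise bound on the drift is studied in [11, 12]. Time-periodic eigenvalues are optimized with respect to a potential in [7]. In control theory, optimality of steady operation underlies the turnpike property [16], and it is commonly proved by finding a storage function [2].

The unweighted $L^2$ cost of a drift is also the action of the Kipnis–Marchioro–Presutti model [5, 13]. On a ring with a large imposed current, travelling waves have smaller action than constant profiles [6, 17]. Our setting has neither a cycle nor an imposed current. Heydecker [13] shows that in one dimension mass can concentrate at a point with finite action. Our pump uses this effect, and Section 7 uses the estimate for $\int\log\rho$ found there.

The closest work on survival is that of Agranov, Meerson and Vilenkin [1], for homogeneous diffusive gases. They adopt a stationary ansatz, supported by the noninteracting case and by numerics, and reduce it to a semilinear equation. The substitution in Section 3 is an instance of their change of variables. To our knowledge, the comparison between steady and time-dependent drifts has not been made for the problem below.

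### 1.2. Problem Formulation

Let $\mathcal G$ be a star with $N\ge2$ edges $(0,l_i)$ joined at $x=0$, and let $D_i,\alpha_i>0$. The state equation is that of [14]:
$$
\begin{cases}
\partial_t\rho_i=\partial_x(D_i\partial_x\rho_i+u_i\rho_i),\qquad \rho(\cdot,0)=\rho^0,\\
\rho_1(0,t)=\dots=\rho_N(0,t),\qquad \sum_i(D_i\partial_x\rho_i+u_i\rho_i)(0,t)=0,\\
\rho_i(l_i,t)=0.
\end{cases}\tag{1.1}
$$
Throughout, $\rho^0$ is a fixed nonnegative $L^2$ function of mass one. We regard $D$, $\alpha$ and
$$\kappa:=2\alpha D$$
as functions on $\mathcal G$ that are constant on each edge. The star is called **balanced** if $\kappa_1=\dots=\kappa_N$. Set
$$
M_u(t)=\int_{\mathcal G}\rho(t),\qquad \mathcal E_T(u)=\frac12\int_0^T\!\!\int_{\mathcal G}\alpha u^2=\int_0^T\!\!\int_{\mathcal G}\frac{\kappa u^2}{4D},
$$
$$
V_T=\inf_{u\in L^\infty}\{\mathcal E_T(u)-\log M_u(T)\}.
$$
We compare
$$
\Lambda_{\rm dyn}=\liminf_{T\to\infty}\frac{V_T}{T}\qquad\text{and}\qquad
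\Lambda_{\rm st}=\inf_{u=u(x)\in L^\infty}\ \lim_{T\to\infty}\frac{\mathcal E_T(u)-\log M_u(T)}{T}.
$$
Clearly $\Lambda_{\rm dyn}\le\Lambda_{\rm st}$. Our lower bounds on the cost remain valid under the box constraints of [14]. Each drift that we construct is admissible there if the box is wide enough.

### 1.3. Contribution

The main results are the following.

- On a balanced star, $V_T=\Lambda_{\rm st}T+O(1)$. An exact identity measures the excess cost of any drift (Theorem 4.1).
- On every star, $\Lambda_*\le\Lambda_{\rm dyn}\le\Lambda_{\rm st}\le4\Lambda_*$, where $\Lambda_*$ is given by elliptic integrals (Theorem 5.3).
- For every $N\ge2$ and $\varepsilon>0$ there is a star with $N$ edges on which $\Lambda_{\rm dyn}\le(\frac{N+2}{N+3}+\varepsilon)\Lambda_{\rm st}$ (Theorem 6.2).
- For tracking of a fixed target with reflecting ends, time dependence gains nothing in the long run on balanced stars. It gains an arbitrarily large factor for suitable unbalanced stars and targets (Theorem 7.1).

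Section 2 collects preliminary facts, and Section 3 solves the steady problem. Sections 4 to 7 prove the four results in order, and Section 8 concludes.

## 2. Preliminary results

**Notations.** Let $|\mathcal G|=\sum_i l_i$ and $\mathbb L^2=L^2(\mathcal G)$. Let $\mathbb V$ consist of the functions that are $H^1$ on each edge, continuous at the junction and zero at the ends. Put
$$
\mathbb W(0,T)=L^2(0,T;\mathbb V)\cap H^1(0,T;\mathbb V^\star),\qquad
\mathcal F(\rho,\varphi)=\int_{\mathcal G}(D\rho_x+u\rho)\varphi_x .
$$
For bounded $u$, the weak form $\langle\rho_t,\varphi\rangle+\mathcal F(\rho,\varphi)=0$ of (1.1) has a unique solution in $\mathbb W(0,T)\subset C([0,T];\mathbb L^2)$ [14, Theorem 3.2]. Testing with a positive part and applying Gronwall's lemma gives the comparison principle for weak subsolutions. In particular, $\rho\ge0$.

**Lemma 2.1.** *Let $O\subset\mathbb L^2$ be open and $F\in C^1(O)$. Suppose that $F'(\rho)\in\mathbb V$ and $\|F'(\rho)\|_{\mathbb V}\le C(1+\|\rho\|_{\mathbb V})$ for $\rho\in O\cap\mathbb V$, with $C$ locally uniform in $O$. If $\rho\in\mathbb W(0,T)$ takes its values in $O$, then*
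$$F(\rho(T))-F(\rho(0))=\int_0^T\langle\rho_t,F'(\rho)\rangle\,dt .$$

*Proof.* Approximate $\rho$ in $\mathbb W(0,T)$ by $\rho_n\in C^1([0,T];\mathbb V)$ [15]. The formula holds for $\rho_n$ when $n$ is large. The sequence $F'(\rho_n)$ converges in $C([0,T];\mathbb L^2)$ and is bounded in $L^2(0,T;\mathbb V)$, so it converges weakly there. Since $\partial_t\rho_n$ converges strongly in the dual space, we can pass to the limit. ∎

**Lemma 2.2.** *If $u$ is steady and bounded, then $\log M_u(t)=-\lambda(u)t+O(1)$, where*
$$
\lambda(u)=\min\Big\{\int_{\mathcal G}D\Big(g_x+\frac{u}{2D}g\Big)^2:\ g\in\mathbb V,\ \int_{\mathcal G}g^2=1\Big\}.
$$
*If $u=0$, there are $t_0,c>0$ such that $\rho_i(x,t_0)\ge c(l_i-x)$ for all $i$ and $x$.*

*Proof.* Put $U_i(x)=\int_0^xu_i/D_i$ and $\rho=e^{-U}f$. Then $\mathcal F(\rho,\varphi)=\int De^{-U}f_x\varphi_x$, so $f$ follows a self-adjoint semigroup in $L^2(e^{-U}dx)$ with discrete spectrum. The substitution $g=e^{-U/2}f$ shows that the lowest eigenvalue is $\lambda=\lambda(u)$.

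The modulus $f_1$ of a first eigenfunction is again one. By ODE uniqueness and the junction condition, $f_1$ is positive away from the ends and has nonzero slope there. Hence $\lambda$ is simple. The spectral theorem gives $M_u(t)\le Ce^{-\lambda t}$, and
$$\|f_1\|_\infty M_u(t)\ge\int\rho(t)f_1=e^{-\lambda t}\int\rho^0f_1 .$$
For $u=0$, the function $e^{\lambda t}\rho(t)$ converges to a positive multiple of $f_1$ in the domain of the generator, hence in $C^1$ on each edge. This gives the last claim. ∎

## 3. Existence results for the steady problem

For functions $\theta$ that are $H^1$ on each edge, define
$$
I(\theta)=\int_{\mathcal G}\kappa D\theta_x^2,\qquad
\mathcal M=\Big\{\theta:\ \sqrt\kappa\sinh\theta\in\mathbb V,\ \int_{\mathcal G}\kappa\sinh^2\theta=1\Big\}.
$$

**Theorem 3.1.** *On every star, $\Lambda_{\rm st}=\min_{\mathcal M}I$. Each minimizer solves $-D\theta_{xx}=c\sinh2\theta$ on the edges, for some constant $c$. The optimal steady drifts are exactly the functions*
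$$u=-2D\,\theta_x\tanh\theta\tag{3.1}$$
*with $\theta$ a minimizer.*

*Proof.* Write $g=\sqrt\kappa\sinh\theta$ in Lemma 2.2. Expanding the squares gives
$$
D\Big(g_x+\frac{u}{2D}g\Big)^2+\frac{\kappa u^2}{4D}
=\kappa D\theta_x^2+\kappa D\Big(\theta_x\sinh\theta+\frac{u}{2D}\cosh\theta\Big)^2 .
$$
The number $\Lambda_{\rm st}$ is the infimum of the integral of this expression over $u$ and $\theta\in\mathcal M$. The last square vanishes exactly when (3.1) holds.

A minimizing sequence for $I$ has a subsequence that converges weakly in $H^1$ and uniformly on each edge, so the minimum is attained. Variations supported inside the edges give the differential equation. Minimizers are therefore $C^2$ on the closed edges, and (3.1) is bounded. ∎

## 4. Optimality of steady drifts on balanced stars

In this section $\kappa$ is constant. Define an even function $\Phi$ by
$$\Phi(r)=\sinh^2\theta-\log\cosh\theta,\qquad r=\sinh\theta\cosh\theta .$$
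Then $\Phi(0)=0$, $\Phi'(r)=\tanh\theta$ and $0<\Phi''\le1$. Our storage function is
$$
\mathcal S(\rho)=\min_{s>0}\Big\{\kappa\int_{\mathcal G}\Phi(s\rho)-\log s\Big\},\qquad \rho\in\mathbb L^2\setminus\{0\}.
$$
The expression in braces is strictly convex in $s$ and tends to infinity at both ends. Its minimizer $s=s(\rho)$ is characterized by
$$s\rho=\sinh\theta\cosh\theta,\qquad \kappa\int_{\mathcal G}\sinh^2\theta=1.\tag{4.1}$$

**Theorem 4.1.** *Let the star be balanced. Let $u$ be bounded with $M_u(T)>0$, and define $\theta(t)$ from $\rho(t)$ by (4.1). Then $\theta(t)\in\mathcal M$ for a.e. $t$, and*
$$
\mathcal E_T(u)-\mathcal S(\rho(T))+\mathcal S(\rho^0)
=\int_0^TI(\theta)\,dt+\frac12\int_0^T\!\!\int_{\mathcal G}\alpha\,(u+2D\theta_x\tanh\theta)^2 .\tag{4.2}
$$
*Moreover, $|\mathcal S(\rho(T))-\log M_u(T)|\le C(\kappa,|\mathcal G|)$. Consequently $V_T=\Lambda_{\rm st}T+O(1)$ and $\Lambda_{\rm dyn}=\Lambda_{\rm st}$.*

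*Proof.* **Step 1: the identity.** The quantity $\int s\rho\,\Phi'(s\rho)=\int\sinh^2\theta$ is continuous in $(s,\rho)$ and strictly increasing in $s$. Thus $s(\rho)$ is continuous. Comparing the minimizers at two nearby points shows that $\mathcal S$ is $C^1$, with
$$\mathcal S'(\rho)=\kappa s\,\Phi'(s\rho)=\kappa s\tanh\theta .$$
Because $\kappa$ is constant, $\rho\in\mathbb V$ implies $\mathcal S'(\rho)\in\mathbb V$ and $\theta\in\mathcal M$. Also $\|\mathcal S'(\rho)\|_{\mathbb V}\le\kappa s^2\|\rho\|_{\mathbb V}$.

By uniqueness, $\rho(t)\ne0$ for $t\le T$. Lemma 2.1 gives
$$
\frac{d}{dt}\mathcal S(\rho)=-\kappa\,\mathcal F(s\rho,\tanh\theta)
=-\kappa\int_{\mathcal G}\big[D(1+\tanh^2\theta)\theta_x^2+u\,\theta_x\tanh\theta\big].
$$
Subtracting this from $\int\kappa u^2/(4D)$ and integrating in time yields (4.2).

**Step 2: comparison with the mass.** Let $\rho\ge0$ have mass $M>0$. The choice $s=1/(\kappa M)$ and the bound $\Phi(r)\le|r|$ give $\mathcal S(\rho)\le\log M+1+\log\kappa$. Jensen's inequality gives
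$$\mathcal S(\rho)\ge\mathcal S(M/|\mathcal G|)=\log M+\mathcal S(1/|\mathcal G|).$$
Since $I(\theta)\ge\Lambda_{\rm st}$, (4.2) implies $V_T\ge\Lambda_{\rm st}T-C$. The reverse bound follows from Theorem 3.1 and Lemma 2.2. ∎

When the control is cheap, the optimal value is governed by the effective resistance $\mathcal R(p)$ between a point $p\in\mathcal G$ and the set of ends. It is defined by
$$\mathcal R(p)^{-1}=\inf\Big\{\int_{\mathcal G}Dh_x^2:\ h\in\mathbb V,\ h(p)=1\Big\}.$$

**Corollary 4.2.** *Fix $l_i,D_i$ and let $\alpha_i=\kappa/(2D_i)$. As $\kappa\to0$,*
$$\Lambda_{\rm dyn}=\Lambda_{\rm st}\sim\frac{\kappa\log^2(1/\kappa)}{4\max\mathcal R}.$$
*If $N\ge3$ and $l_i=D_i=1$, then for small $\kappa$ no optimal steady drift is the same on all edges. In particular, the optimal steady drift is not unique.*

*Proof.* On $\mathcal M$ we have $\|\theta\|_\infty\ge\operatorname{arsinh}\big((\kappa|\mathcal G|)^{-1/2}\big)$ and $I(\theta)\ge\kappa\|\theta\|_\infty^2/\max\mathcal R$. For the upper bound take $\theta=\Theta h\in\mathcal M$, where $h$ is the piecewise affine minimizer for a point of maximal resistance. Since $\int\sinh^2(\Theta h)\ge ce^{2\Theta}/\Theta$ for large $\Theta$, we get $\Theta\sim\frac12\log(1/\kappa)$.

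If $l_i=D_i=1$, then $\mathcal R(x)=(1-x)(1+(N-1)x)/N$, so $1/\max\mathcal R=4(N-1)/N$. If the drift $-2(\log\cosh\theta)_x$ is the same on all edges, then so is $|\theta|$, and $I(\theta)\ge N\kappa\|\theta\|_\infty^2$. This excludes optimality for small $\kappa$, because $N>4(N-1)/N$ when $N\ge3$. ∎

## 5. A universal bound on arbitrary stars

On an unbalanced star the test function used above is in general discontinuous at the junction. We replace it with a function of the mass lying beyond each point, which can be used on each edge separately. Define
$$
\Lambda_i=\min\Big\{\kappa_iD_i\int_0^{l_i}\theta_x^2:\ \theta(l_i)=0,\ \kappa_i\int_0^{l_i}\sinh^2\theta=1\Big\},\qquad \Lambda_*=\min_i\Lambda_i .
$$
No condition is imposed at $x=0$. The next lemma rests on a field of extremals in the sense of Weierstrass [10].

### 5.1. A calibration on one edge

**Lemma 5.1.** *Let $0<l<\ell$. There is a smooth function $\psi$ on $[0,l]\times[0,\infty)$ with the following property. Let $\nu\in H^1(0,l)$ satisfy $\nu\ge0$ and $\nu(l)=0$, and put $Z(x)=\int_x^l\nu$. Then there is $\bar\theta\in H^1(0,\ell)$ with $\bar\theta(\ell)=0$ and $\int_0^\ell\sinh^2\bar\theta=Z(0)$ such that*
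$$
\int_0^l\big[-\nu_x\,\psi(x,Z)-\nu(1+\nu)\,\psi(x,Z)^2\big]dx\ \ge\ \int_0^\ell\bar\theta_x^2\,dx .\tag{5.1}
$$

*Proof.* **Step 1: a family of profiles.** For $0\le n<1$ put $K(n)=\int_0^{\pi/2}(1-n\sin^2\tau)^{-1/2}d\tau$ and $\omega=K(n)/\ell$. For $0\le x\le\ell$ define $\gamma(x,n)\in[0,\pi/2]$ by
$$\int_0^\gamma(1-n\sin^2\tau)^{-1/2}d\tau=\omega(\ell-x).$$
With $\Delta=(1-n\sin^2\gamma)^{1/2}$, set
$$
\bar\nu=\Delta^{-2}-1,\qquad \psi=\omega\Delta\cot\gamma,\qquad \beta=\omega^2(1-n),\qquad z=\int_x^\ell\bar\nu .
$$
A prime denotes the $x$-derivative at fixed $n$, and a dot the $n$-derivative at fixed $x$. From $\gamma'=-\omega\Delta$ we obtain
$$\bar\nu'=-2\bar\nu(1+\bar\nu)\psi,\qquad \psi'=(1+2\bar\nu)\psi^2+\beta.\tag{5.2}$$
In the second identity both sides equal $\omega^2(n\cos^2\gamma+\csc^2\gamma-n)$. It implies $-(1/\psi)'=\bar\nu+\sec^2\gamma$, and hence
$$\frac1\psi=z+\int_x^\ell\sec^2\gamma\qquad(0<x<\ell).\tag{5.3}$$

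**Step 2: monotonicity.** The angle $\gamma$ is the $(1-x/\ell)$-quantile of the probability density $K(n)^{-1}(1-n\sin^2\tau)^{-1/2}$ on $(0,\pi/2)$. The logarithmic $n$-derivative of this density increases with $\tau$ and has mean zero. The distribution function therefore decreases with $n$, so $\dot\gamma\ge0$.

It follows that $\dot z>0$ for $x<\ell$. Moreover $z=0$ at $n=0$. As $n\to1$ we have $K\to\infty$, so $\gamma\to\pi/2$ and $z\to\infty$ for $x<\ell$. Thus $(x,n)\mapsto(x,z)$ is a diffeomorphism from $[0,l]\times[0,1)$ onto $[0,l]\times[0,\infty)$.

We now regard $\psi,\bar\nu,\beta$ as functions of $(x,z)$ and use subscripts for derivatives in these coordinates. The prime becomes $\partial_x-\bar\nu\partial_z$. We have $\psi(0,z)=0$, and (5.3) gives $(1/\psi)_z\ge1$ for $x>0$. Hence
$$P:=-\psi_z-\psi^2\ge0 .$$

**Step 3: an exact differential.** At fixed $n$ let $B=\int_x^\ell(\bar\nu^2\psi^2+\beta\bar\nu)$. We claim that $\dot B=\beta\dot z-\bar\nu\dot\psi$. By (5.2), the prime of either side is
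$$-\beta\dot{\bar\nu}-\dot\beta\bar\nu-2\bar\nu\dot{\bar\nu}\psi^2-2\bar\nu^2\psi\dot\psi .$$
Both sides vanish as $x\to\ell$, since $\bar\nu=O((\ell-x)^2)$ and $(\ell-x)\psi$ is smooth in $(x,n)$. This proves the claim, which says that $B_z=\beta-\bar\nu\psi_z$. Combining it with $B'=-\bar\nu^2\psi^2-\beta\bar\nu$ and (5.2), we find
$$B_x=P\bar\nu^2,\qquad \psi_x-\psi^2=B_z-2P\bar\nu .$$

**Step 4: conclusion.** Integrate by parts in (5.1). There are no boundary terms, since $\psi(0,\cdot)=0$ and $\nu(l)=0$. With all coefficients evaluated at $(x,Z(x))$, the left side equals
$$
\int_0^l\big[\nu(\psi_x-\psi^2)+P\nu^2\big]
=\int_0^l\Big[P(\nu-\bar\nu)^2-\frac{d}{dx}B(x,Z(x))\Big]\ \ge\ B(0,Z(0)),
$$
because $B(l,0)=0$. Choose $n$ with $z(0,n)=Z(0)$, and write the corresponding profile as $\bar\nu=\sinh^2\bar\theta$. The product $\bar\nu\psi$ vanishes at $0$ and at $\ell$, and $(\bar\nu\psi)'=\beta\bar\nu-\bar\nu\psi^2$. Therefore
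$$B(0,Z(0))=\int_0^\ell\bar\nu(1+\bar\nu)\psi^2=\int_0^\ell\bar\theta_x^2,$$
where the last equality is (5.2). ∎

**Remark 5.2.** Let $E(n)=\int_0^{\pi/2}(1-n\sin^2\tau)^{1/2}d\tau$. The classical identity $\int_0^{\pi/2}\Delta^{-3}d\gamma=E/(1-n)$ gives
$$\int_0^\ell\sinh^2\bar\theta=\ell\Big(\frac{E}{(1-n)K}-1\Big),\qquad \int_0^\ell\bar\theta_x^2=\frac{K(K-E)}{\ell}.$$
For $\nu=\sinh^2\theta$, the integrand on the left of (5.1) is at most $\theta_x^2$. Letting $\ell\downarrow l_i$, we conclude that the profiles $\bar\theta$ with $\ell=l_i$ are minimizers. Thus
$$
\Lambda_i=\frac{\kappa_iD_i}{l_i}K(n)\big(K(n)-E(n)\big),\qquad\text{where}\quad \frac{E(n)}{(1-n)K(n)}=1+\frac1{\kappa_il_i}.
$$

### 5.2. The adjoint equation and the lower bound

**Theorem 5.3.** *For every star and every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all $T>0$ and all bounded $u$,*
$$\mathcal E_T(u)-\log M_u(T)\ge(1+\varepsilon)^{-2}\Lambda_*T-C_\varepsilon .\tag{5.4}$$
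*Moreover, $\Lambda_*\le\Lambda_{\rm dyn}\le\Lambda_{\rm st}\le4\Lambda_*$.*

*Proof.* We may assume that $M:=M_u(T)>0$.

**Step 1: conditioning on survival.** This step is the logarithmic transformation of stochastic control [9]. Let $q\in\mathbb W(0,T)$ solve
$$\langle q_t,\varphi\rangle=\mathcal F(\varphi,q)\quad(\varphi\in\mathbb V),\qquad q(T)=1 .$$
Testing with $q^-$ and $(q-1)^+$ gives $0\le q\le1$. The function $q$ solves the self-adjoint backward heat equation with source $-uq_x\in L^2$. Parabolic regularity therefore gives $q\in H^1(0,T';\mathbb L^2)\cap C([0,T'];\mathbb V)$ for every $T'<T$.

For $f\in C^2[0,1]$ with $f(0)=0$, the product rule yields
$$
\frac d{dt}\int\rho f(q)=-\mathcal F(\rho,f(q))+\mathcal F(\rho f'(q),q)=\int D\rho f''(q)q_x^2 .
$$
The choice $f(q)=q$ shows that $\mu=\rho q/M$ has mass one at all times. The choice $f(q)=q\log(q+\delta)$, together with Jensen's inequality for $\rho^0dx$, gives
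$$\int_0^T\!\!\int\frac{D\rho q_x^2}{q+\delta}\le M\log(1+\delta)-M\log M .$$
Put $\zeta=q_x/q$ where $q>0$, and $\zeta=0$ elsewhere. Letting $\delta\to0$, we obtain
$$\int_0^T\!\!\int_{\mathcal G}D\mu\zeta^2\le-\log M.\tag{5.5}$$

**Step 2: the estimate on one edge.** Fix an edge and omit its index. Let $\chi$ be Lipschitz on this edge with $\chi(0)=0$, and zero on the others. The product rule for $\rho$ and $\chi q$ gives $\frac d{dt}\int\chi\mu=\int\chi_xj$, where
$$j=\frac{D\rho q_x-q(D\rho_x+u\rho)}{M}=-D\mu_x+(2D\zeta-u)\mu .$$
Set $\nu=\mu/\kappa$ and $Z=\int_x^l\nu$. Then $\kappa Z_t=j$, $Z\in H^1((0,l)\times(0,T'))$, and $0\le Z\le1/\kappa$.

Take $\psi=\psi(x,Z)$ from Lemma 5.1 with $\ell=(1+\varepsilon)l$. Two applications of Young's inequality give
$$D\mu\zeta^2+\frac{\kappa u^2}{4D}+j\psi\ \ge\ \kappa D\big[-\nu_x\psi-\nu(1+\nu)\psi^2\big].\tag{5.6}$$
Here $j\psi=\kappa\,\partial_t\int_0^Z\psi(x,z)\,dz$. Its space-time integral is bounded independently of $u$, $T$ and $T'$.

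Let $m=m(t)\le1$ be the mass of $\mu(t)$ on the edge, and let $\bar\theta$ be given by the lemma. We have $|\sinh c\theta|\ge c|\sinh\theta|$ for $c\ge1$. So, if $m>0$, the function $c\,\bar\theta((1+\varepsilon)x)$ is admissible for $\Lambda_i$ for some $c^2\le(1+\varepsilon)/m$. Hence
$$\kappa D\int_0^\ell\bar\theta_x^2\ge(1+\varepsilon)^{-2}m\Lambda_* .$$
By (5.1), the right side of (5.6) has integral at least $(1+\varepsilon)^{-2}m\Lambda_*$ over the edge.

**Step 3: summation.** The masses $m$ add up to one. Sum over the edges, integrate over $(0,T')$, and let $T'\to T$. Together with (5.5), this proves (5.4), and thus $\Lambda_{\rm dyn}\ge\Lambda_*$.

Finally, let $\theta$ be a minimizer for $\Lambda_i$. The function equal to $\theta(|2x-l_i|)$ on edge $i$ and to zero elsewhere belongs to $\mathcal M$ and has $I=4\Lambda_i$. Theorem 3.1 gives $\Lambda_{\rm st}\le4\Lambda_*$. ∎

## 6. Periodic pumping through the junction

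For $a>0$ and $L\ge1$, let $\mathcal G_{a,L}$ be the star with
$$
l_i=D_i=1,\quad\alpha_i=\frac a2\quad(i<N),\qquad l_N=L,\quad D_N=L^2,\quad\alpha_N=\frac{2a}{L^3}.
$$
Thus $\kappa_i=a$ for $i<N$ and $\kappa_N=4a/L$. Use the variables $y=x/l_i$, $r_i=l_i\rho_i$ and $w_i=u_i/l_i$. The equation and the junction conditions become
$$
\begin{gathered}
\partial_tr_i+\partial_yj_i=0,\qquad j_i=-\partial_yr_i-w_ir_i,\\
r_1=\dots=r_{N-1}=r_N/L\quad\text{and}\quad\sum_ij_i=0\qquad\text{at }y=0.
\end{gathered}\tag{6.1}
$$
The control cost per unit time is $\frac14\sum_ik_i\int_0^1w_i^2\,dy$, where $k_i=a$ for $i<N$ and $k_N=4a$.

In these variables the junction is a potential step of height $\log L$. The next lemma holds the mass against this step at a cost independent of its height.

### 6.1. Construction of the pump

**Lemma 6.1.** *Let $L\ge1$, $|\phi_i|\le\frac12$ and $\sum_i\phi_i=0$. System (6.1) has a solution on $0\le y\le1$ of period $1$ in time, with $r_i$ positive and Lipschitz and $w_i$ bounded, such that*
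$$r_i(1,t)=1,\qquad j_i(1,t)=\phi_i,\qquad\int_0^1\!\!\int_0^1(w_i^2+r_i^2)\,dy\,dt\le C .$$
*The constant $C$ depends only on $N$.*

*Proof.* Let $b$ be the probability density proportional to $(1-\xi^2)_+^8$, so that $|b'|\le Cb^{7/8}$. Put $b_\sigma(y)=\sigma^{-1}b(y/\sigma-2)$, which is supported in $[\sigma,3\sigma]$, and $b_*=b_{1/4}$. For $0\le t\le1$ we take $r=\bar r+\hat r$ and $j=\bar\jmath+\hat\jmath$. Each of the two parts will satisfy the continuity equation and the junction conditions. We then define $w=-(j+r_y)/r$.

**Step 1: a leak into the long edge.** For $i<N$ put
$$\bar r_i=y+\frac{1-y}L-\phi_iy(1-y)+(1-t)b_*,\qquad \bar\jmath_i=\phi_i-\int_y^1b_*,$$
and put
$$\bar r_N=1+(N-1)t\,b_*,\qquad \bar\jmath_N=\phi_N+(N-1)\int_y^1b_* .$$
The continuity equation, the junction conditions and the required values at $y=1$ follow by substitution. On all edges $\bar r\ge\frac12\max(y,1/L)$. For $i<N$ and $y\le\frac14$ there is the cancellation
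$$\bar\jmath_i+\partial_y\bar r_i=2\phi_iy-1/L .$$
Everywhere else $\bar r\ge\frac18$. Hence $|\bar\jmath+\bar r_y|\le C\bar r$ on all edges, with $C$ independent of $L$.

**Step 2: a packet that returns the mass.** Let $p=L/(N-1)$. Given a centre $c(t)$ and a width $\delta(t)$, set
$$R(\xi,t)=\frac1\delta\,b\Big(\frac{\xi-c}\delta\Big),\qquad Y=\Big(c_t+\delta_t\frac{\xi-c}{\delta}\Big)R,$$
so that $R_t+Y_\xi=0$. Define
$$
(\hat r_i,\hat\jmath_i)=(R,Y)(y,t)\quad(i<N),\qquad
(\hat r_N,\hat\jmath_N)=\big(LR,\,-(N-1)Y\big)(-py,t).
$$
These satisfy the continuity equation and the junction conditions. Fix $0<\tau<\frac14\min(1,p)$ and use three consecutive phases.

1. *Compression.* Take $\delta=p\sigma$ and $c=-2\delta$, where $\sigma_t=-1/\sigma$ and $\sigma$ goes from $\frac14$ to $\tau/p$. Then $\hat r_N=(N-1)b_\sigma$, and the other components vanish.
2. *Crossing.* Take $\delta=\tau$, and let $c$ go from $-2\tau$ to $2\tau$ at speed $1/\tau$.
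3. *Expansion.* Take $\delta=\sigma$ and $c=2\delta$, where $\sigma_t=1/\sigma$ and $\sigma$ goes from $\tau$ to $\frac14$. Then $\hat r_i=b_\sigma$ for $i<N$, and $\hat r_N=0$.

The total duration is less than $1$, and the packet rests until $t=1$. It is always supported in $y\le\frac34$. Its net change cancels that of $\bar r$, so $r(\cdot,1)=r(\cdot,0)$ and the construction extends periodically. For fixed $L$ and $\tau$, the function $r$ is positive and Lipschitz, and $w$ is bounded.

**Step 3: the cost.** By Step 1, $|w|\le C+|\hat\jmath+\hat r_y|/r$. In phases 1 and 3, on the support of the packet and with $b=b(y/\sigma-2)$,
$$|\hat\jmath|+|\hat r_y|\le C\sigma^{-2}b^{7/8},\qquad r\ge\frac\sigma2+\frac b\sigma\ge\frac12\sigma^{-3/4}b^{7/8}.$$
Thus $\int(w^2+r^2)\,dy\le C\sigma^{-3/2}$. Since $|dt|=\sigma|d\sigma|$, these phases contribute at most $C\int_0^{1/4}\sigma^{-1/2}d\sigma$.

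In phase 2 we use $r\ge1/(2L)+b/\tau$ instead. This gives $|w|\le C_L\tau^{-9/8}$ on the support of the packet, whose space-time measure is at most $C_L\tau^3$. The contribution of this phase is at most $C+C_L\tau^{3/4}$. The resting phase contributes at most $C$. Choosing $\tau$ small in terms of $L$ proves the lemma. ∎

### 6.2. Strict advantage of periodic drifts

**Theorem 6.2.** *Fix $N\ge2$. On $\mathcal G_{a,1/a}$, as $a\to0$,*
$$
\Lambda_{\rm st}\ge(1-o(1))\,a\log^2\frac1a,\qquad
\Lambda_{\rm dyn}\le\Big(\frac{N+2}{N+3}+o(1)\Big)a\log^2\frac1a .
$$
*The error terms do not depend on $\rho^0$. The second bound is achieved by a bounded drift that is periodic after an initial waiting time.*

*Proof.* **Step 1: steady drifts.** For $\theta\in\mathcal M$ we have
$$I(\theta)=\sum_ik_i\int_0^1(\partial_y\theta_i)^2,\qquad\sum_ik_i\int_0^1\sinh^2\theta_i=1 .$$
Hence $\|\theta\|_\infty\ge\Theta$, where $(N+3)a\sinh^2\Theta=1$. If $\|\theta_N\|_\infty\ge\Theta$, then $I(\theta)\ge4a\Theta^2$. Otherwise, continuity of $\sqrt\kappa\sinh\theta$ gives
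$$\sinh^2\theta_i(0)=4a\sinh^2\theta_N(0)\le1\qquad(i<N).$$
Then some $\theta_i$ with $i<N$ has total variation at least $2\Theta-1$, so $I(\theta)\ge a(2\Theta-1)^2$. Since $2\Theta\sim\log(1/a)$, the first bound follows from Theorem 3.1.

**Step 2: a periodic subsolution.** Put
$$H=\log\tfrac1a+\log\log\tfrac1a,\qquad\eta=\frac1H,\qquad s=\frac{N+1}{N+3},\qquad y_*=\frac s{1+s},$$
$$
c_1=\frac{sH}{y_*-\eta},\quad c_2=\frac{(1-s)H}{1-\eta},\quad c_3=\frac H{1-y_*},\quad
\phi=\frac{c_2}{e^{(1-s)H}-1},\quad\tilde\phi=\frac{c_3e^{sH}}{e^H-1}.
$$
Both $\phi$ and $\tilde\phi$ are $O(He^{-(1-s)H})$. We define $(r,j,w)$ piecewise.

- On $[0,\eta]$ in every edge, use $(r,\eta^{-1}j,\eta^{-1}w)(y/\eta,t/\eta^2)$ from Lemma 6.1, with $\phi_1=-(N-1)\eta\phi$ and $\phi_i=\eta\phi$ for $i\ge2$.
- On $[\eta,1]$ in the edges $i\ge2$, take $r=\phi\,(e^{c_2(1-y)}-1)/c_2$, $j=\phi$ and $w=c_2$.
- On $[y_*,1]$ in edge $1$, take $r=\tilde\phi\,(e^{c_3(1-y)}-1)/c_3$, $j=\tilde\phi$ and $w=c_3$.
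- On $[\eta,y_*]$ in edge $1$, take $r=e^{c_1(y-\eta)}$. Let $j=-(N-1)\phi$ up to $y_*-\eta$, and let $j$ then rise affinely to $\tilde\phi$ at $y_*$. Put $w=-c_1-j/r=-c_1+o(1)$.

The functions $r$ and $j$ are continuous along each edge, $j=-r_y-wr$, and $r(1,t)=0$. The junction conditions hold. The continuity equation fails only on $[y_*-\eta,y_*]$ in edge $1$, where $r\ge ce^{sH}$ and $0\le j_y\le CH^2e^{-(1-s)H}$. Therefore
$$r_t+j_y\le\lambda r,\qquad\lambda:=CH^2e^{-H}=o(aH^2).$$
Thus $e^{-\lambda t}r$, written in the original variables, is a Lipschitz weak subsolution of (1.1).

**Step 3: the cost.** Use the zero drift until the time $t_0$ of Lemma 2.2, and start the periodic drift at $t_0$. A small multiple of the subsolution lies below $\rho(t_0)$. By comparison, $M_u(t)\ge ce^{-\lambda t}$.

The layer $[0,\eta]$ has mean cost $O(a/\eta)=O(aH)$. Since $\sum_{i\ge2}k_i=(N+2)a$, we obtain
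$$
\Lambda_{\rm dyn}\le\frac{aH^2}4\Big[\frac{s^2}{y_*}+\frac1{1-y_*}+(N+2)(1-s)^2+o(1)\Big].
$$
The first two terms add up to $(1+s)^2$, and
$$(1+s)^2+(N+2)(1-s)^2=\frac{4(N+2)}{N+3}.$$
Since $H\sim\log(1/a)$, the second bound follows. ∎

## 7. Tracking with reflecting ends

Now replace the last line of (1.1) by $(D_i\partial_x\rho_i+u_i\rho_i)(l_i,t)=0$, so that mass is conserved. Accordingly, drop the condition at the ends from $\mathbb V$. Well-posedness and Lemma 2.1 are unchanged. For a time-independent target $\rho^d\in\mathbb L^2$, consider the running cost of [14],
$$J_T(u)=\frac12\int_0^T\|\rho-\rho^d\|_{\mathbb L^2}^2\,dt+\mathcal E_T(u),$$
and put
$$
A_{\rm dyn}=\liminf_{T\to\infty}\ \inf_{u\in L^\infty}\frac{J_T(u)}T,\qquad
A_{\rm st}=\inf_{u=u(x)\in L^\infty}\ \lim_{T\to\infty}\frac{J_T(u)}T .
$$
For a steady drift, the spectral argument of Lemma 2.2 shows that $\rho(t)\to e^{-U}/\int e^{-U}$ in $\mathbb L^2$. Lipschitz functions are dense in $\mathbb V$, so
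$$
A_{\rm st}=\inf\Big\{\frac12\|\varrho-\rho^d\|^2+\frac14\int_{\mathcal G}\kappa D(\log\varrho)_x^2:\ \varrho\in\mathbb V,\ \min\varrho>0,\ \int_{\mathcal G}\varrho=1\Big\}.\tag{7.1}
$$

**Theorem 7.1.**

1. *On a balanced star, $A_{\rm dyn}=A_{\rm st}$ for every $\rho^d\in\mathbb L^2$.*
2. *Let $0<a\le\frac14$, $L=2Ne^{1/\sqrt a}$ and $\rho_i^d=1/(Nl_i)$. On $\mathcal G_{a,L}$,*
$$A_{\rm dyn}\le C(N)\sqrt a,\qquad A_{\rm st}\ge\frac1{8N^2}.$$

*Proof.* **Step 1: balanced stars.** Let $0<\delta<1$ and $h=\log(\rho+\delta)$. Extend $\log(\cdot+\delta)$ from $[0,\infty)$ to $\mathbb R$ with bounded second derivative. Lemma 2.1 gives
$$
\frac d{dt}\int h=\int\Big(Dh_x^2+\frac{\rho}{\rho+\delta}\,uh_x\Big)\ge\int\Big(\frac D2h_x^2-\frac{u^2}{2D}\Big).
$$
We also have $|\mathcal G|\log\delta\le\int h\le1+\delta|\mathcal G|$. Multiplying by the constant $\kappa/2$ and integrating in time, we get
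$$\frac14\int_0^T\!\!\int\kappa Dh_x^2\le\mathcal E_T(u)+C_\delta .$$
For a.e. $t$, the function $\varrho=(\rho+\delta)/(1+\delta|\mathcal G|)$ is admissible in (7.1), and $\|\varrho-\rho^d\|\le\|\rho-\rho^d\|+C\delta$. Hence
$$A_{\rm st}T\le(1+\delta)J_T(u)+C\delta T+C_\delta .$$
Take the infimum over $u$, divide by $T$, and let $T\to\infty$ and then $\delta\to0$.

**Step 2: a periodic competitor.** Put $\eta=\sqrt a$. On $[0,\eta]$ use the rescaled pump with all $\phi_i=0$. On $[\eta,1]$ take $r=1$ and $w=0$. This periodic solution has constant mass $N+O(\eta)$, which is at least $N/2$. Normalize it to mass one. By Lemma 6.1, the time average of
$$\|\rho-\rho^d\|^2=\sum_i\frac1{l_i}\int_0^1\Big(r_i-\frac1N\Big)^2dy$$
is $O(\eta)$, and the mean control cost is $O(a/\eta)$.

This solution can be reached from $\rho^0$ at finite cost. First use the zero drift until $\rho$ is Lipschitz and strictly positive. Then interpolate linearly in time to the initial periodic state, with flux $j=\int_x^{l_i}\rho_t$ and bounded drift $u=-(j+D\rho_x)/\rho$. The flux condition at the junction holds because both states have mass one. Thus $A_{\rm dyn}\le C\sqrt a$.

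**Step 3: steady drifts.** Suppose that $\varrho$ has cost below $1/(8N^2)$ in (7.1). Then $\varrho\ge1/(2N)$ somewhere on edge $1$. Since the mass is one, $\varrho\le1/L$ somewhere on edge $N$. These two edges have total length $2$ in the variable $y$. By the Cauchy–Schwarz inequality, the second term in (7.1) is at least
$$\frac a8\log^2\frac L{2N}=\frac18,$$
which is a contradiction. ∎

## 8. Conclusion

When $\alpha_iD_i$ is the same on all edges of a star, time-dependent drifts bring no long-run gain, either for retaining mass between absorbing ends or for tracking a fixed target between reflecting ends. When these products differ, periodic pumping through the junction can be strictly better. The gain is at most a factor $4$ in the first problem and has no uniform bound in the second.

Two questions remain open. Theorems 5.3 and 6.2 place the supremum of $\Lambda_{\rm st}/\Lambda_{\rm dyn}$ over all stars in $[\frac54,4]$, and we do not know its value. Our examples are also strongly unbalanced, and we do not know whether an arbitrarily small imbalance can produce a gap.
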